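# Exact Orders of Error in Reduced-Complexity Estimation for Large-Scale Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask how much error the reduced-complexity filter of Dey and Mareels accumulates in steady state. The hidden chain is nearly completely decomposable, with primitive blocks, dense coupling of strength ε, and positive output probabilities. We divide these models into four types, according to which blocks have memory and which share an output law. The mean errors are $O(\epsilon)$, $O(\epsilon\log(1/\epsilon))$, $O(\sqrt\epsilon)$ and $O(1)$, respectively. The last three orders are exact for almost every coupling matrix, subject to an explicit nonresonance condition in the second and fourth types. Thus the error is generically not $O(\epsilon)$, and there are five-state models in which it does not tend to zero. A tabulated variant attains $O(\epsilon)$ in all four types with the same order of arithmetic per step, using storage polynomial in $1/\epsilon$ for fixed block sizes.**

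***Index Terms*—Error bounds, hidden Markov models, nearly completely decomposable chains, singular perturbation, state estimation.**

## I. INTRODUCTION

Large Markov chains often consist of groups of states, or "superstates," which the chain explores quickly and leaves with probability of order ε per step. Aggregation of such chains is classical [1], [2]. For partially observed chains, Dey [3] reduced the cost of filtering when the output probabilities depend only on the superstate. Dey and Mareels [4] extended the construction to arbitrary positive output probabilities. Their filter runs a small filter inside each superstate and combines the results through an aggregate recursion.

Under hypotheses on a decoupling transformation, [4] asserts that this gives an $O(\epsilon)$ approximation. The argument compares one approximate step with one exact step. However, a filter for such a chain may remember its errors for $1/\epsilon$ steps, and their accumulation is not estimated there.

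Other work does not appear to settle the matter. The limit theorems in [5], [6] concern scalings in which the observations average out the fast motion. The asymptotics in [7], [8] concern the optimal filter of a chain with no fast motion. Time-uniform robustness bounds [9]–[12] weigh the local error against the rate of forgetting, and here both can be of order ε.

The filter of [4] discards the distribution of the state in which the chain lands when it enters a superstate. We ask what this costs in the long run. The contributions are:

1. a classification of models into four types, with steady-state upper bounds that need no hypothesis on the decoupling transformation;
2. matching lower bounds of orders $\epsilon\log(1/\epsilon)$, $\sqrt\epsilon$ and $1$ for almost every coupling matrix, the first and last under a nonresonance condition;
3. a modification that restores $O(\epsilon)$ accuracy at the price of larger lookup tables.

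All results assume primitive blocks, dense coupling and positive output probabilities.

Several tools are borrowed. The telescoping argument is standard [10], and one contraction estimate is a chi-square analog of that in [9]. The sums in Section IV-C are Shiryaev–Roberts statistics (see [13]), and testing them on constant sequences follows an idea of Livšic [14].

Section II describes the model, and Section III the filters. Section IV contains the error analysis and ends with the main theorems. Examples and concluding remarks follow in Sections V and VI.

## II. SIGNAL MODEL

Let $X_t$, $t\in\mathbb Z$, be a stationary Markov chain on $n$ states with transition matrix
$$P=P_0+\epsilon B,\qquad P_0=\operatorname{diag}(P^1,\dots,P^N),\qquad N\ge2. \tag{1}$$
The block $P^j$ acts on the superstate $S_j$, of size $n_j$. We write $Z_t=j$ when $X_t\in S_j$, and call a change of $Z_t$ a *jump*. The indicator column of $S_j$ is $\mathbf 1_j$, and $W=[\mathbf 1_1\cdots\mathbf 1_N]$.

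The outputs $y_t$ take finitely many values and are conditionally independent given the chain. The diagonal matrix $C(a)$ lists the probabilities of the symbol $a$ in the various states, and $C^j(a)$ is its $j$th block. The outputs up to time $t$ generate $\mathcal Y_t$.

*Assumption 2.1:* Each $P^j$ is stochastic and primitive. All output probabilities are positive. The matrix $B$ has zero row sums and is positive wherever $P_0$ is zero.

The admissible $B$ form an open convex cone in the space of matrices with zero row sums. "Almost every $B$" refers to Lebesgue measure on this cone. Assumption 2.1 is in force throughout.

A superstate $j$ is *memoryless* if $P^jC^j(a)\mathbf 1$ is a multiple of $\mathbf 1$ for every $a$. This means that, in the isolated block, the present state says nothing about the next output. Otherwise $j$ *has memory*. Two distinct superstates are *twins* if their isolated blocks have the same stationary output law. A *class* consists of a superstate and all its twins. Every model is of exactly one of the following types.

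- **Type I:** All superstates are memoryless. This includes the observation model of [3].
- **Type II:** Some superstate has memory, but none with memory has a twin.
- **Type III:** Some superstate has memory, and there is only one class.
- **Type IV:** Some superstate with memory has a twin, and there are at least two classes.

Twins arise, for instance, when a regime is replicated to give it a nongeometric duration.

Let $\lambda^j_a$ be the Perron root of $P^jC^j(a)$. For $i,j$ in different classes, put
$$\gamma_a=C^j(a)\Big[\big(\lambda^i_aI-P^jC^j(a)\big)^{-1}\mathbf 1-(\lambda^i_a-\lambda^j_a)^{-1}\mathbf 1\Big] \tag{2}$$
whenever the inverse exists. The next assumption is used only for the lower bounds in Types II and IV.

*Assumption 2.2 (nonresonance):* There are $i,j$ in different classes and symbols $a,b$ such that $\gamma_a,\gamma_b$ are defined and $\gamma_a-\gamma_b$ is not a multiple of $\mathbf 1$. Here $j$ has memory and, in Type IV, a twin.

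*Remark 1:* Let $\pi_a,h_a$ be the left and right Perron vectors of $P^jC^j(a)$, with $\pi_a\mathbf 1=\pi_ah_a=1$. If $j$ has memory, then $h_a\ne\mathbf 1$ for some $a$, so $C^j(a)(h_a-\mathbf 1)$ has entries of both signs. This vector is the residue of (2) at $\lambda^i_a=\lambda^j_a$. Hence, for a given block $j$ with memory, resonance confines $(\lambda^i_a,\lambda^i_b)$ to a proper algebraic subset of the plane.

Below, ε is sufficiently small and $\|\cdot\|$ is the $\ell^1$ norm. The constants $c,K>0$ and $\rho\in(0,1)$ may depend on the model, but not on ε, time or the outputs.

## III. STATE ESTIMATION OF HMMS

Write $C_t=C(y_t)$, $F_t=PC_t$ and $F_{s,t}=F_{s+1}\cdots F_t$. Define $F^0_t$ and $F^0_{s,t}$ in the same way from $P_0$. The exact filter $\alpha_t=\Pr(X_t=\cdot\mid\mathcal Y_t)$ satisfies $\alpha_t=\Phi_{s,t}(\alpha_s)$, where
$$\Phi_{s,t}(\nu)=\nu F_{s,t}/(\nu F_{s,t}\mathbf 1).$$
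The aggregate estimate is $\zeta_t=\alpha_tW$.

We recall the standard consequences of Birkhoff contraction within a primitive block [15, Ch. 3]. Every two-sided output sequence determines a row $\pi^j_t$ and a column $h^j_t$, supported on $S_j$ with entries there in $[c,K]$, and a scalar $\ell^j_t\in[c,1]$, such that
$$\pi^j_{t-1}F^0_t=\ell^j_t\pi^j_t,\qquad F^0_th^j_t=\ell^j_th^j_{t-1},\qquad \pi^j_t\mathbf 1=\pi^j_th^j_t=1. \tag{3}$$
With $L^j_{s,t}=\ell^j_{s+1}\cdots\ell^j_t$, every row $v$ supported on $S_j$ satisfies
$$\|vF^0_{s,t}-L^j_{s,t}(vh^j_s)\pi^j_t\|\le K\rho^{t-s}L^j_{s,t}\|v\|. \tag{4}$$
Here $\pi^j_t$ is the filter of the isolated block and $\ell^j_t$ is its predictive probability of $y_t$. The direction of $h^j_t$ depends only on outputs after time $t$. Changing outputs at distance more than $d$ from $t$ changes $\pi^j_t,\ell^j_t,h^j_t$ by $O(\rho^d)$. We call this property *locality*. If $j$ is memoryless, then $h^j_t=\mathbf 1_j$.

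Given any past, let $\mathsf P_j$ generate the subsequent outputs with probabilities $\ell^j_t$, and let $\mathsf E_j$ be its expectation. A plain $E$ refers to the true model. Twins have identical $\ell^j_t$, so we may index these objects by a class. For $i,j$ in different classes,
$$\mathsf E_i\sqrt{L^j_{s,t}/L^i_{s,t}}\le K\rho^{t-s}. \tag{5}$$
Indeed, by (3), each likelihood is within a constant factor of the corresponding stationary word probability. Distinct ergodic laws are mutually singular, so the supremum of the left side over pasts tends to zero. This supremum is submultiplicative, which gives (5).

Starting from any state of $S_j$ at time $s$, we also have
$$cL^j_{s,t}\le\Pr(\text{no jump in }(s,t],\ \text{outputs }y_{s+1},\dots,y_t)\le KL^j_{s,t}, \tag{6}$$
where the constants depend on an upper bound for $\epsilon(t-s)$. This holds because the $j$th diagonal block of $F_u$ maps $h^j_u$ to $(1+O(\epsilon))\ell^j_uh^j_{u-1}$, entrywise.

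Let $\Pi_t$ have rows $\pi^j_t$. The reduced-order filter is
$$\hat\zeta_t\propto\hat\zeta_{t-1}\Pi_{t-1}F_tW=\hat\zeta_{t-1}\big(\operatorname{diag}(\ell^j_t)+\epsilon\Pi_{t-1}BC_tW\big),\qquad \hat\alpha_t=\hat\zeta_t\Pi_t, \tag{7}$$
with $\hat\zeta_t\mathbf 1=1$. This is the filter of [4, Theorem 1] in the original coordinates, where the zeroth-order decoupling equation becomes the first identity in (3). It costs $O(nN+\sum_jn_j^2)$ operations per step.

For fixed ε, both filters forget their initial conditions, again by Birkhoff contraction. We use their stationary versions and study
$$e(\epsilon)=E\|\alpha_t-\hat\alpha_t\|,\qquad \bar e(\epsilon)=E\|\zeta_t-\hat\zeta_t\|.$$

## IV. ERROR OF THE REDUCED-ORDER FILTER

### A. Superstate Weights

For distributions $\nu_t$ that depend only on outputs up to time $t$, define the weights $w_t(j)=\nu_th^j_t/\sum_i\nu_th^i_t$. They are within constant factors of $\nu_t(S_j)$.

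For either the exact recursion or (7), (3) gives
$$w_t(j)\propto\ell^j_t\Big[w_{t-1}(j)+\epsilon\sum_iw_{t-1}(i)b_t(i,j)\Big],$$
where $|b_t(j,j)|\le K$ and $c\le b_t(i,j)\le K$ for $i\ne j$. Hence, for a large constant κ and a normalizer $\sigma_t$,
$$\sigma_tw_t(j)=\ell^j_t\big[(1-\kappa\epsilon)w_{t-1}(j)+\epsilon\theta_t(j)\big],\qquad c\le\theta_t(j)\le K. \tag{8}$$
For twins $j,j'$, the new ratio of weights lies between the old ratio and $\theta_t(j)/\theta_t(j')$. Thus (8) preserves the bounds
$$w_t(j)\ge c\epsilon\ \text{ for all }j,\qquad w_t(j)\le Kw_t(j')\ \text{ for twins }j,j'. \tag{9}$$
Call ν *regular* if (8) and (9) hold for every output sequence. Both stationary filters are regular, being limits of filters started from uniform weights.

*Lemma 4.1:* Let ν be regular, let $\mathcal I$ be a class, and put $R_t=w_t(\mathcal I^c)/w_t(\mathcal I)$. If $R_0\le r$, then $R_t\le rR'_t+R''_t$, where $R'_t,R''_t$ depend only on outputs up to time $t$. For every past at time 0 and $t\le1/\epsilon$,
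$$\mathsf E_{\mathcal I}\sqrt{R'_t}\le K\rho^t,\qquad \mathsf E_{\mathcal I}\sqrt{R''_t}\le K\sqrt\epsilon,\qquad \mathsf E_{\mathcal I}R''_t\le K\epsilon t. \tag{10}$$
Put $m=\lceil3\log\epsilon/\log\rho\rceil$. There is $\bar R_t\ge R_t$, depending only on outputs up to time $t$, such that for every past at time $t-m$,
$$\mathsf E_{\mathcal I}\sqrt{\bar R_t}\le K\sqrt\epsilon,\qquad \mathsf E_{\mathcal I}\bar R_t\le K\epsilon m. \tag{11}$$

*Proof:* For $j\notin\mathcal I$, the ratio $r_t(j)=w_t(j)/w_t(\mathcal I)$ satisfies
$$r_t(j)\le(\ell^j_t/\ell^{\mathcal I}_t)\big[r_{t-1}(j)+K\epsilon R_{t-1}+K\epsilon\big].$$
Replace the inequality by equality. Let $R'$ be the sum of the components of the homogeneous solution started from ones. Let $R''$ be the corresponding sum for the full solution started from zero.

Iterating and using (5), we see that $a_t=\mathsf E_{\mathcal I}\sqrt{R'_t}$ and $b_t=\mathsf E_{\mathcal I}\sqrt{R''_t}$ obey
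$$a_t\le K\rho^t+K\sqrt\epsilon\sum_{u<t}\rho^{t-u}a_u,\qquad b_t\le K\sqrt\epsilon\sum_{u<t}\rho^{t-u}(1+b_u).$$
This gives the first two bounds after a slight increase of ρ, which we then fix. Since $\ell^j_t/\ell^{\mathcal I}_t$ has conditional mean one, $\mathsf E_{\mathcal I}R''_t\le(1+K\epsilon)\mathsf E_{\mathcal I}R''_{t-1}+K\epsilon$. This gives the third.

For (11), restart at time $t-m$. By (9), $R$ never exceeds $K/\epsilon$, so we may take $\bar R=(K/\epsilon)\min(1,R')+R''$. ∎

*Lemma 4.2:* Let ν follow the exact recursion from time $s$, and let $\varrho^j_t$ be $\nu_t$ conditioned on $S_j$. Then
$$\|\varrho^j_t-\pi^j_t\|\le K\rho^{t-s}+K\epsilon\sum_{u=s}^{t-1}\frac{\rho^{t-u}}{\nu_u(S_j)}. \tag{12}$$
Moreover, $\bar e\le e\le\bar e+K\epsilon$.

*Proof:* The vector $\varrho^j_{u+1}$ differs from the isolated-block update of $\varrho^j_u$ by at most $K\epsilon/\nu_u(S_j)$. By (4), $d$ isolated-block updates have Lipschitz constant $K\rho^d$. Telescoping proves (12).

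Now take $\nu=\alpha$ and let $s\to-\infty$. We have $E[\zeta_t(j)\mid\mathcal Y_u]\le\zeta_u(j)+K\epsilon(t-u)$ and $\zeta_u(j)\ge c\epsilon$. Multiplying (12) by $\zeta_t(j)$ and summing over $j$ therefore gives $E\|\alpha_t-\zeta_t\Pi_t\|\le K\epsilon$. ∎

*Lemma 4.3:* If ν has been regular for $2m$ steps, then $E[1/\nu_t(S_{Z_t})]\le K$.

*Proof:* By (9), two or more jumps in $(t-2m,t]$ contribute at most $K(\epsilon m)^2/\epsilon$. If there is no jump in $(t-m,t]$, use $1/w_t(j)\le K(1+\bar R_t)$ for the class of $j=Z_t$. By (6) and (11), this case contributes at most $K$.

It remains to consider a single jump $i\to j$ in $(s,t]$, where $s=t-m$, with none in $(s-m,s]$. Put
$$q(y)=\epsilon\sum_{u=s+1}^tL^i_{s,u-1}L^j_{u-1,t}.$$
Given the history up to time $s$, the probability of such a jump together with the output word $y$ is at most $Kq(y)$. By (8),
$$\sigma_{s+1}\cdots\sigma_t\,w_t(j)\ge c\,w_s(i)\,q(y).$$
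Replacing every θ by $K$ and every initial weight by 1 bounds $\sigma_{s+1}\cdots\sigma_t$ by a function whose sum over $y$ is at most $N(1+K\epsilon)^m\le K$. The conditional contribution is therefore at most $K(1+\bar R_s)$, for the class of $i$. Apply (6) and (11) on $(s-m,s]$. ∎

### B. Upper Bounds

*Lemma 4.4:* Suppose that, from some time on, ν is regular and $\nu_t(x)\ge c\nu_t(S_j)$ for $x\in S_j$. Put $\mu_s=\Phi_{s-1,s}(\nu_{s-1})$ and $\Delta_s=\mu_s-\nu_s$. Suppose that, for every $s$ and every past,
$$\sum_{y_{s+1},\dots,y_{s+u}}\ \inf_{\phi\in\mathbb R}\|(\Delta_s-\phi\mu_s)F_{s,s+u}\|\le\delta_u .$$
Then
$$\limsup_{k\to\infty}E\|\alpha_k-\nu_k\|\le K\sum_{d\ge0}\ \min_{0\le u\le d}\delta_u(1-c\epsilon)^{d-u}.$$

*Proof:* Conditioned on the outputs up to time $k$, the chain has transition probabilities proportional to $F_u(x,x')(F_{u,k}\mathbf 1)(x')$. Every row gives mass at least $c\epsilon$ to a maximizer of $F_{u,k}\mathbf 1$. Hence the image of $\Phi_{t,k}$ has diameter at most $2(1-c\epsilon)^{k-t}$.

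Up to a vanishing initial term, $\alpha_k-\nu_k$ is the sum over $s$ of $\Phi_{s,k}(\mu_s)-\Phi_{s,k}(\nu_s)$. Let $t=s+u\le k$ and $v=(\Delta_s-\phi\mu_s)F_{s,t}$. Writing $e_x$ for a unit row, we have, for any φ,
$$\Phi_{s,k}(\mu_s)-\Phi_{s,k}(\nu_s)=\frac{\sum_xv(x)\,(e_xF_{t,k}\mathbf 1)\,\big[\Phi_{t,k}(e_x)-\Phi_{s,k}(\mu_s)\big]}{\nu_sF_{s,k}\mathbf 1}.$$
Given $\mathcal Y_s$, the outputs have probability $\alpha_sF_{s,k}\mathbf 1\le\Theta_s\,\nu_sF_{s,k}\mathbf 1$, where $\Theta_s=K\sum_j\zeta_s(j)/\nu_s(S_j)$. Summing over the outputs bounds the conditional mean norm by $2\Theta_s\delta_u(1-c\epsilon)^{k-t}$. Finally, $E\Theta_s\le K$ by Lemma 4.3. ∎

*Lemma 4.5:* In Type I, $e\le K\epsilon$. In Type II, $e\le K\epsilon\log(1/\epsilon)$.

*Proof:* For $\nu=\hat\alpha$, we have $\|\Delta_s\|\le K\epsilon$ and $\Delta_sW=0$. By the triangle inequality, it suffices to treat separately the restriction $v$ of $\Delta_s$ to each $S_j$. We use
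$$F_{s,t}=F^0_{s,t}+\epsilon\sum_{k=s+1}^tF^0_{s,k-1}BC_kF_{k,t}. \tag{13}$$

If $j$ is memoryless, then $vh^j_s=0$. So (4) and (13) give $\sum_y\|vF_{s,s+u}\|\le K\epsilon(\rho^u+\epsilon)$. Lemma 4.4 with $u=\lfloor d/2\rfloor$ settles Type I.

If $j$ has no twin, take $t=s+2m$ and $\phi=vF^0_{s,t}\mathbf 1/(\mu_sF_{s,t}\mathbf 1)$. By (4) and (13),
$$\sum_y\|(v-\phi\mu_s)F_{s,t}\|\le K\epsilon\big(\epsilon m+\rho^{2m}+\mathsf E_j\|\Phi_{s,t}(\mu_s)-\pi^j_t\|\big).$$
The exact recursion started from $\mu_s$ is regular. By (11), and by (12) applied from time $s+m$, the last expectation is at most $K\epsilon m$.

In Type II we may therefore take $\delta_0=K\epsilon$ and $\delta_{2m}=K\epsilon^2m$. Lemma 4.4 gives $e\le K\epsilon m$. ∎

*Lemma 4.6:* In Type III, $e\le K\sqrt\epsilon$.

*Proof:* All superstates share one $\ell_t$, and (9) gives $\zeta_t\ge c$. By (12), $\alpha_t=\zeta_t\Pi_t+\epsilon f_t$ with $\|f_t\|\le K$ and $f_tW=0$. Put
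$$\Gamma_t=\Pi_{t-1}BC_tW/\ell_t,\qquad g_t=f_{t-1}F^0_tW/\ell_t,\qquad [v]_\zeta=v-(v\mathbf 1)\zeta .$$
Expanding the two recursions gives
$$\begin{aligned}\zeta_t&=\zeta_{t-1}+\epsilon[\zeta_{t-1}\Gamma_t+g_t]_{\zeta_{t-1}}+O(\epsilon^2),\\ \hat\zeta_t&=\hat\zeta_{t-1}+\epsilon[\hat\zeta_{t-1}\Gamma_t]_{\hat\zeta_{t-1}}+O(\epsilon^2).\end{aligned} \tag{14}$$
The true predictive probability of $y_t$ is $\ell_t+O(\epsilon)$. Given $\mathcal Y_{t-1}$, the mean of $g_t$ is thus $O(\epsilon)$, and that of $\Gamma_t$ is $\Pi_{t-1}BW+O(\epsilon)$. For $D_t=\zeta_t-\hat\zeta_t$, it follows that
$$E[D_t\mid\mathcal Y_{t-1}]=D_{t-1}Q_t+O(\epsilon^2),\qquad D_t=D_{t-1}Q_t+O(\epsilon),$$
where $Q_t=I+\epsilon\Pi_{t-1}BW$ is stochastic, $\mathcal Y_{t-1}$-measurable, and has entries at least $c\epsilon$.

Let $z_t=z_{t-1}Q_t$ be the stationary solution in probability vectors. Since the off-diagonal entries of $Q_t$ are of order ε, we have $z_t\ge c$. Put $V_t=\sum_jD_t(j)^2/z_t(j)$.

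Write $Q_t$ as $(1-c\epsilon)$ times a stochastic matrix plus a nonnegative matrix with equal rows. The latter annihilates $D_{t-1}$, so Cauchy–Schwarz gives
$$\sum_j(D_{t-1}Q_t)(j)^2/z_t(j)\le(1-c\epsilon)V_{t-1}.$$
Since $z_t$ is $\mathcal Y_{t-1}$-measurable, $EV_t\le(1-c\epsilon)EV_{t-1}+K\epsilon^2$. Hence $EV_t\le K\epsilon$, and Lemma 4.2 completes the proof. ∎

### C. A Single Change of Class

Fix $i,j$ as in Assumption 2.2, with classes $\mathcal I,\mathcal J$. For $s\in\mathbb Z$, define
$$\omega_1=1,\qquad \omega_{s+1}=\omega_s\,\ell^i_s/\ell^j_s .$$
Thus $\omega_s$ is the relative likelihood of a change from $\mathcal I$ to $\mathcal J$ at time $s$.

Let Σ be the set of output sequences with $\sum_s\omega_s<\infty$. By locality, Σ is the product of a set of pasts and a set of futures, each closed under finite modifications and shifts. By (5), these sets have full measure under the stationary law of $i$ and under $\mathsf P_j$, respectively. On Σ, define the positive columns
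$$T=\sum_s\omega_sC_sh^j_s/\ell^j_s,\qquad \hat T=\sum_s\omega_sC_s\mathbf 1_j/\ell^j_s, \tag{15}$$
regarded as vectors on $S_j$.

Suppose $y$ agrees with $y^*\in\Sigma$ at times $1-p,\dots,p$. By locality, $\omega_s(y)/\omega_s(y^*)\in[c,K]$ for $1-p\le s\le p+1$. For any bounded summand $\varphi_s$ with the locality property, dominated convergence then gives
$$\sum_{s=1-p}^p\omega_s\varphi_s\to\sum_{s\in\mathbb Z}\omega_s(y^*)\varphi_s(y^*),\qquad \omega_{1-p}+\omega_{p+1}\to0 \tag{16}$$
as $p\to\infty$, uniformly in the remaining outputs.

*Lemma 4.7:* Let β be a row on $S_j$, and suppose $\beta T=r\beta\hat T$ on Σ for a constant $r$. Then $(1-r)\beta\mathbf 1=0$. If $r=1$, then $\beta\gamma_a=\beta\gamma_b$.

*Proof:* We work on $S_j$. For pasts in Σ, the series
$$v_t=\sum_{s\le t}\beta C_s(I-r\mathbf 1\pi^j_s)F^0_{s,t}\big/L^i_{s-1,t}$$
converges and satisfies
$$\ell^i_tv_t=v_{t-1}F^0_t+\beta C_t(I-r\mathbf 1\pi^j_t). \tag{17}$$
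Let $\mathcal H$ be the span of the vectors $h^j_0(y)$, $y\in\Sigma$. By (3), it is invariant under every $P^jC^j(a)$. It contains $\mathbf 1$, because (4) gives $\mathsf E_jh^j_0=\mathbf 1$.

The number $v_0h^j_0$ is the part of $\beta(T-r\hat T)$ with $s\le0$. By hypothesis, it is minus the part with $s\ge1$, which for a fixed future is bounded over all pasts. Choosing finitely many futures whose vectors span $\mathcal H$ shows that $v_t$ is uniformly bounded as a functional on $\mathcal H$.

Under the stationary law of $i$, the process $v_t\mathbf 1$ is therefore bounded and stationary. By (17), its increments have conditional mean $(1-r)\beta\mathbf 1$, which must then vanish. A bounded stationary martingale has zero increments, so by ergodicity $v_t\mathbf 1$ is almost surely a constant $v_*$.

Now let $r=1$. Choose a past for which this value persists under every finite extension, and append $a,a,a,\dots$. Then $\ell^i_t\to\lambda^i_a$ and $\pi^j_t\to\pi_a$. By (17), any Cesàro limit point $\bar v$ of $v_t$ on $\mathcal H$ satisfies
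$$\bar v\big(\lambda^i_aI-P^jC^j(a)\big)=\beta C^j(a)(I-\mathbf 1\pi_a)\quad\text{on }\mathcal H.$$
Applying this to $(\lambda^i_aI-P^jC^j(a))^{-1}\mathbf 1\in\mathcal H$ gives $v_*=\beta\gamma_a$. The same argument applies to $b$. ∎

*Lemma 4.8:* There is $y^*\in\Sigma$ at which $T$ and $\hat T$ are linearly independent.

*Proof:* Suppose instead that $T(y)=r(y)\hat T(y)$ throughout Σ, and take $y,y'\in\Sigma$. Their weights tend to zero at both ends and change by bounded factors at each step. We can thus choose $p,p'\to\infty$ with $\omega_p(y)/\omega_{-p'}(y')\in[c,K]$.

Follow $y$ up to time $p-1$, and continue with $y'_{-p'},y'_{1-p'},\dots$. By locality, the weights of this spliced sequence are within constant factors of those of its two pieces. By dominated convergence, its pair $(T,\hat T)$ tends along a subsequence to
$$\big(T(y)+qT(y'),\ \hat T(y)+q\hat T(y')\big)\quad\text{for some }q>0.$$
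These two vectors must be parallel. Hence $r(y)=r(y')$ whenever $\hat T(y)$ and $\hat T(y')$ are independent.

If $\hat T$ takes two independent values, it follows that $r$ is constant. Lemma 4.7 then gives $r=1$ and $\gamma_a=\gamma_b$.

Otherwise, all values of $T$ and $\hat T$ lie on one line. Lemma 4.7 applies to each β annihilating this line, with any $r$. Taking $r=0$ shows that the line is spanned by $\mathbf 1$. Taking $r=1$ shows that $\gamma_a-\gamma_b$ is a multiple of $\mathbf 1$. Both cases contradict Assumption 2.2. ∎

### D. Lower Bounds

Let $\bar\pi^k$ be the stationary distribution of $P^k$. For a class $\mathcal I$, the matrix $\bar B=(\bar\pi^kB\mathbf 1_l)_{k,l\in\mathcal I}$ has positive off-diagonal entries. Let ξ be its left Perron probability vector, extended by zero outside $\mathcal I$. It is a real-analytic function of $B$.

*Lemma 4.9:* Fix $\eta>0$, and suppose $e(\epsilon)\to0$ along a sequence $\epsilon\to0$. Along this sequence, the event
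$$\mathcal E=\big\{\|\alpha_0-\xi\Pi_0\|\le\eta,\ \ \|\hat\alpha_0-\xi\Pi_0\|\le\eta,\ \ \zeta_0(\mathcal I^c)+\hat\zeta_0(\mathcal I^c)\le K\epsilon\big\}$$
eventually has probability bounded away from zero. Here $K$ does not depend on η.

*Proof:* Put $s=-\lceil\Lambda/\epsilon\rceil$, with Λ fixed and large. Draw the outputs after time $s-m$ from $\mathsf P_{\mathcal I}$, with any past. By (11), the last condition in $\mathcal E$ holds with probability at least $3/4$ for a suitable $K$.

Let $z_t$ be $\hat\zeta_t$ conditioned on $\mathcal I$. By (7),
$$z_t\propto z_{t-1}(I+\epsilon\Gamma_t)+O(\epsilon R_{t-1}),$$
where $\Gamma_t$ is the $\mathcal I\times\mathcal I$ part of $\Pi_{t-1}BC_tW/\ell^{\mathcal I}_t$. By (11), the remainders over $(s,0]$ have total mean effect $O(\epsilon m)$.

The stationary mean of $\Gamma_t$ is $\bar B$. Apply the ergodic theorem on stretches of length $\delta/\epsilon$ and then let $\delta\to0$. This gives $\prod_{s<t\le0}(I+\epsilon\Gamma_t)\to e^{\Lambda\bar B}$ in probability. The convergence is uniform in the past, by locality and because $\mathsf P_{\mathcal I}$ has bounded density with respect to the stationary law. For large Λ, the Perron–Frobenius theorem now gives $\|\hat\zeta_0-\xi\|\le\eta/2$ with probability tending to one.

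In the true model, balance of flows gives $\Pr(Z_{s-m}\in\mathcal I)\ge c$. By (6), the two conclusions above hold jointly with true probability bounded below. The first condition in $\mathcal E$ follows from $e\to0$ and Markov's inequality. ∎

*Lemma 4.10:* Under Assumption 2.2 and for almost every $B$, we have $e\ge c\epsilon\log(1/\epsilon)$ in Type II and $e\ge c$ in Type IV.

*Proof:* For $l\in\mathcal J$, put
$$\tau^l_s=\xi\Pi_{s-1}BC_sh^l_s/\ell^j_s,\qquad \hat\tau^l_s=\xi\Pi_{s-1}BC_s\mathbf 1_l/\ell^j_s .$$
Let $U^l=\sum_s\omega_s\tau^l_s$ and $\hat U^l=\sum_s\omega_s\hat\tau^l_s$, evaluated at the sequence $y^*$ of Lemma 4.8. These are positive real-analytic functions of $B$.

If all rows of $B$ leading from $\mathcal I$ into $S_j$ equal a positive row β, then $U^j=\beta T(y^*)$ and $\hat U^j=\beta\hat T(y^*)$. Rows leading into a twin $j'$ can likewise be set equal to a fixed row, making $U^{j'},\hat U^{j'}$ independent of β. By Lemma 4.8, neither $U^j-\hat U^j$ nor $U^j\hat U^{j'}-\hat U^jU^{j'}$ vanishes identically in $B$. We fix $B$ outside their zero sets, which are null.

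Choose $c_1>0$ so that all block likelihoods of words of length $d\le c_1\log(1/\epsilon)$ exceed $\epsilon^{1/10}$. On $\mathcal E$,
$$\alpha_0F^0_{0,s}=L^i_{0,s}\big(\xi\Pi_s+O(\eta)\big)+O(\epsilon).$$
Expand (13) to first order, with remainder $O(\epsilon^2d^2)$, and use (3). For $l\in\mathcal J$ and all outputs, this gives
$$\alpha_dh^l_d=\frac{\epsilon}{\omega_{d+1}}\Big[\sum_{s=1}^d\omega_s\big(\tau^l_s+O(\eta)\big)+O(1)\Big]. \tag{18}$$
Expanding (7) gives the same formula for $\hat\alpha_dh^l_d$, with $\hat\tau$ in place of τ.

*Type II.* Lemma 4.9 applies by Lemma 4.5. Take $d=\lfloor c_1\log(1/\epsilon)\rfloor$ and put
$$G=\Big|\sum_{s=1}^d\omega_s(\tau^j_s-\hat\tau^j_s)\Big|\Big/\sum_{s=1}^d\omega_s ,$$
with the outputs after time $d$ fixed arbitrarily. Let $\mathsf P^{(u)}$ use $\ell^i$ before time $u$ and $\ell^j$ from time $u$ on. Its density on $(0,d]$ with respect to $\mathsf P_i$ is $\omega_u/\omega_{d+1}$. By (18), on $\mathcal E$,
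$$K\,\mathsf E_i\|\alpha_d-\hat\alpha_d\|\ge\epsilon\Big(\sum_{u=1}^d\mathsf E^{(u)}G-K\eta d-K\Big).$$

Fix a large $p$ and let $p<u\le d-p$. Consider three events, in chronological order:

1. $\sum_{1\le s<u-p}\omega_s\le K\omega_{u-p}$;
2. the outputs at times $u-p,\dots,u+p-1$ are $y^*_{1-p},\dots,y^*_p$;
3. $\sum_{u+p\le s\le d}\omega_s\le K\omega_{u+p}$.

By (5), the first and third have conditional $\mathsf P^{(u)}$-probability at least $1/2$, with $K$ independent of $p$. The second has conditional probability at least $c^{2p}$. On their intersection, (16) and $U^j\ne\hat U^j$ bound $G$ away from zero.

Thus $\mathsf E^{(u)}G\ge c_2>0$, with $c_2$ independent of η. Taking η small gives $\mathsf E_i\|\alpha_d-\hat\alpha_d\|\ge c\epsilon d$ on $\mathcal E$. By (6) and Lemma 4.9, $e\ge c\epsilon d$.

*Type IV.* Suppose $e\to0$ along a sequence, so that Lemma 4.9 applies. Put
$$4\delta=\big|\log(U^j/U^{j'})-\log(\hat U^j/\hat U^{j'})\big|>0.$$
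On $\mathcal E$, let the next $2p$ outputs be $y^*_{1-p},\dots,y^*_p$. Choose η small and then $p$ large. By (16) and (18), the two filters' values of $\log(w_{2p}(j)/w_{2p}(j'))$ differ by at least $3\delta$. With $R$ now taken relative to $\mathcal J$, the same formulas make $\epsilon R_{2p}$ arbitrarily small for both filters when $p$ is large.

By (8) and (9), each log ratio changes by at most $K\epsilon(1+R_{t-1})$ at step $t$. Draw the next $d$ outputs from $\mathsf P_j$, where $m\le d\le c_3/\epsilon$. By (10) and (11), for large $p$ and small $c_3$, the following holds with probability at least $1/2$: each log ratio moves by at most δ, and both filters end with $R\le1$. The weights of $j,j'$ are then bounded below, so $\|\alpha-\hat\alpha\|\ge c$ at the final time.

Let $\mathcal A_d$ be the event that $\mathcal E$ occurs at time $-d-2p$, the prescribed word follows, and the last jump up to time 0 is a jump into $S_j$ at time $-d$. These events are disjoint. By (6) and Lemma 4.9,
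$$\Pr\big(\mathcal A_d,\ \|\alpha_0-\hat\alpha_0\|\ge c\big)\ge c\epsilon .$$
Summing over $m\le d\le c_3/\epsilon$ gives $e\ge c$, a contradiction. ∎

*Lemma 4.11:* In Type III, $e\ge c\sqrt\epsilon$ for almost every $B$.

*Proof:* We use the notation of Lemma 4.6. Let $H_t$ have columns $h^j_t$, and put $\Psi_t=\Pi_{t-1}BC_t(H_t-W)/\ell_t$. Multiplying the exact recursion by $H_t-W$ gives
$$g_t=\zeta_{t-1}\Psi_t+f_{t-1}H_{t-1}-f_tH_t+O(\epsilon). \tag{19}$$

Take $j$ with memory and $a$ as in Remark 1. Let $\Psi(a)$ be the value of $\Psi_t$ on the constant sequence $a$. Choose a row β on $S_j$ with $\beta\mathbf 1=0$ and $\beta C^j(a)(h_a-\mathbf 1)\ne0$, and choose $i\ne j$. Add a small multiple of β to every row of the $(i,j)$ block of $B$. This leaves ξ unchanged and changes $[\xi\Psi(a)]_\xi$ by a nonzero multiple of $e_j-\xi\neq0$. By analyticity, $[\xi\Psi(a)]_\xi\ne0$ for almost every $B$.

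Put $\tilde g_t=[g_t]_{\zeta_{t-1}}$. If $\mathcal E$ is followed by $p$ copies of $a$, then (19) gives
$$\sum_{t=1}^p\tilde g_t=p\,[\xi\Psi(a)]_\xi+O(1+\eta p+\epsilon p^2).$$
Choose η small and $p$ large. Lemmas 4.6 and 4.9 and stationarity then imply $E\|\tilde g_t\|^2\ge c$.

The $\tilde g_t$ are bounded and have conditional means $O(\epsilon)$. Let $d=\lceil1/\epsilon\rceil$, and let $S$ be the sum of their conditionally centered versions over $1\le t\le d$. Orthogonality of martingale increments gives $E\|S\|^2\ge cd$, and boundedness gives $E\|S\|^4\le Kd^2$. By Hölder's inequality, $E\|S\|\ge c\sqrt d$.

On the other hand, (14) gives
$$D_t-D_{t-1}=\epsilon\tilde g_t+O(\epsilon\|D_{t-1}\|+\epsilon^2).$$
Summing and using stationarity yields $\epsilon E\|S\|\le K(\bar e+\epsilon)$. Hence $e\ge\bar e\ge c\sqrt\epsilon$. ∎

### E. Main Results

Lemmas 4.2, 4.5, 4.6, 4.10 and 4.11 together prove the following theorem.

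**Theorem 1:** Let Assumption 2.1 hold, and let $\epsilon\to0$ with the rest of the model fixed. For every admissible $B$, the errors $e$ and $\bar e$ of the filter (7) are at most a constant times the order shown in Table I. Under the conditions in the last column, both are also at least a positive constant times that order.

**TABLE I. Steady-state mean error of the reduced-order filter**

| Type | Structure | Order | Matching lower bound |
|---|---|---|---|
| I | No superstate has memory | $\epsilon$ | Not claimed |
| II | Memory, but only in superstates without twins | $\epsilon\log(1/\epsilon)$ | Assumption 2.2, almost every $B$ |
| III | Memory, one class | $\sqrt\epsilon$ | Almost every $B$ |
| IV | A twin with memory, several classes | $1$ | Assumption 2.2, almost every $B$ |

*Remark 2:* The proofs explain the three larger orders. In Type II, each jump distorts the posterior odds by a constant factor, which matters until the jump is detected about $\log(1/\epsilon)$ steps later. In Type III, jumps cannot be located, and $1/\epsilon$ centered errors of size ε add up. In Type IV, the outputs near a visible jump carry evidence about which twin was entered. The filter misreads that evidence, and the mistake persists for a time of order $1/\epsilon$.

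Wherever these lower bounds apply, the $O(\epsilon)$ assertion of [4] cannot be read as a bound on the steady-state mean error.

The loss can be avoided by retaining the landing distribution and tabulating the dense products. Let $P^{\rm d}$ be the block diagonal part of $P$. Let $\varrho^j$ be $\nu_{t-1}$ conditioned on $S_j$, and round it to a probability vector $\check\varrho^j$ on a grid, with $\|\varrho^j-\check\varrho^j\|\le\delta\le1$. Starting from the uniform distribution, set
$$\nu_t\propto\Big[\nu_{t-1}P^{\rm d}+\sum_j\nu_{t-1}(S_j)\,\check\varrho^j(P-P^{\rm d})\Big]C_t. \tag{20}$$
Storing the $O(\delta^{1-n_j})$ possible rows $\check\varrho^j(P-P^{\rm d})$ for each $j$ makes one step cost $O(nN+\sum_jn_j^2)$ operations.

**Theorem 2:** Under Assumption 2.1, the filter (20) satisfies $\limsup_tE\|\alpha_t-\nu_t\|\le K\delta$ in all four types, with $K$ independent of δ and of small ε. In particular, $\delta=\epsilon$ gives error $O(\epsilon)$.

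*Proof:* The derivation of (8) applies to (20), so ν is regular. Choose $k$ such that every $(P^j)^k$ is positive. For $x\in S_j$, (8) and (9) give $\nu_t(x)\ge c\nu_{t-k}(S_j)\ge c'\nu_t(S_j)$. Since $\|\Delta_t\|\le K\epsilon\delta$, Lemma 4.4 with $u=0$ gives the result. ∎

## V. EXAMPLES

Two blocks with binary outputs suffice to produce all three larger orders. Let $\mathsf O$ be a single state that emits fair coin tosses. Let $\mathsf M$ be the two-state block with
$$P^{\mathsf M}=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad C^{\mathsf M}(1)=\operatorname{diag}\big(\tfrac34,\tfrac14\big),\qquad C^{\mathsf M}(2)=\operatorname{diag}\big(\tfrac14,\tfrac34\big).$$
The block $\mathsf M$ has memory. Its consecutive outputs are correlated, so it is not a twin of $\mathsf O$.

For $i=\mathsf O$ and $j=\mathsf M$, we have $\lambda^i_a=1/2$ and $\lambda^j_a=(3+\sqrt3)/8$ for both symbols. Equation (2) gives
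$$\gamma_1=(3\sqrt3-6,\ \sqrt3)^{\mathsf T},\qquad \gamma_2=(\sqrt3,\ 3\sqrt3-6)^{\mathsf T},$$
so the pair is nonresonant. Theorem 1 yields Table II.

**TABLE II. Exact orders for almost every coupling matrix**

| Blocks | States | Order of the error |
|---|---|---|
| $\mathsf O,\mathsf M$ | 3 | $\epsilon\log(1/\epsilon)$ |
| $\mathsf M,\mathsf M$ | 4 | $\sqrt\epsilon$ |
| $\mathsf O,\mathsf M,\mathsf M$ | 5 | $1$ |

*Remark 3:* The first row is the generic behavior. Fix the block sizes, not all equal to one, and an alphabet with at least two symbols. Almost every choice of positive blocks and output probabilities has no twins, because the one-symbol marginals differ. After denominators are cleared, Assumption 2.2 follows from the nonvanishing of a real-analytic function on this connected parameter set. Splitting states and symbols in the example shows that this function is not identically zero. Almost every such model therefore has error of exact order $\epsilon\log(1/\epsilon)$.

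## VI. CONCLUSION

We have shown that, under primitivity and positivity assumptions, the long-run accuracy of the filter of [4] is governed by which superstates have memory and which have twins. The order $O(\epsilon)$ holds when none has memory. Generic models lose a logarithm, and twins can raise the error to $\sqrt\epsilon$ or to a constant. Tabulation restores $O(\epsilon)$ accuracy, but its storage grows rapidly with the block sizes.

We have not determined the exact order for resonant models or for the exceptional null set of coupling matrices. Sparse coupling and continuous-valued outputs also remain open.
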